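# Hybrid indemnity and index-based insurance: optimal calibration rates over all payoff functions, at every threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the calibration of a contract that indemnifies ordinary losses and pays an index-based amount when a trigger signals a loss above a threshold $s$. Lopez and Nkameni (2025) obtained a convergence rate for an approximate criterion, over a finite-dimensional family of payoffs, at a fixed threshold. We give a two-step procedure with a finite-sample guarantee for the exact criterion, against all measurable payoffs with values in a given interval, uniformly in $s$. With $n$ observed losses and trigger probability $p$, the regret per triggered claim is bounded by three terms: the square of the first-step error, $1/(np)$, and an explicit modulus evaluated at a multiple of $(np)^{-1/2}$. No Donsker condition, invertible Hessian or unique optimum is needed. Local lower bounds show that these terms cannot be improved, even when the distribution of the index is known. The optimal rate changes at tail index one. Apart from the first-step error, the regret at high thresholds is $O(1/(np))$ when the tail index is at most one, and can be of order $(np)^{-1/2}$ for every larger tail index.

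**Key words:** Parametric insurance; heavy tails; regret; local minimax rates.

## 1 Introduction

When losses are heavy-tailed, full indemnification may be unaffordable, or have no finite price. An insurer can then indemnify ordinary claims and settle the largest ones by a formula based on an index. The statistical difficulty is that this formula must be learned from the rarest claims in the database.

Lopez and Nkameni (2025) formalized this problem with a criterion $\mathfrak L$ that balances the covered fraction of the loss against the premium. Their Theorem 3.1 replaces $\mathfrak L$ by a Pareto approximation $\mathfrak L^*$. Their Theorem 3.2 concerns a two-step estimator: the conditional tail is estimated at a uniform rate $\varepsilon_n$, and $\mathfrak L^*$ is then maximized over a parametric family, using $m$ observations of the index. The resulting error bound is $O_P(m^{-1/2}+\varepsilon_n)$. The target is the maximizer of $\mathfrak L^*$ within the family, the threshold is fixed, and Donsker conditions and an invertible Hessian are required.

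We remove these restrictions and determine the optimal rate. Our estimator $\hat\phi$ satisfies, with probability at least $1-e^{-t}$,

$$\frac{\sup_\phi\mathfrak L(\phi)-\mathfrak L(\hat\phi)}{p}\le C\Big(\varepsilon^2+\frac t{np}\Big)+\omega\Big(C\sqrt{\frac t{np}}\Big).$$

The supremum is over all measurable payoffs with values in a given interval. The quantity $\varepsilon$ is an $L^2$ error of the first step, which includes the bias of the Pareto approximation. The modulus $\omega$ measures how well the optimal premium is identified. It is needed because a bounded aversion to price can make the criterion non-concave.

**Review of literature.**

When the distribution is known, optimal index contracts are characterized by Zhang, Tan and Weng (2019) and Louaas and Picard (2022) for expected utility, and by Maier and Scherer (2025, 2026) through conditional expectiles. Our description of the optimum by a multiplier is a classical argument of the same kind. Chen et al. (2024) and Tan and Zhang (2024) fit flexible payoffs to data. We know of no matching upper and lower bounds for the calibration of such contracts.

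Estimating a conditional quantity and then tuning a threshold on separate data is standard for non-additive classification metrics, see Koyejo et al. (2014) and Kotłowski and Dembczyński (2017). Fast rates are obtained by Yan et al. (2018) under quasi-concavity, and by Chzhen (2019) for the F-score. Second-order effects of a first step are studied in general by Foster and Syrgkanis (2023). For nonlinear welfare criteria, Ai, Wu and Zhang (2026) give oracle inequalities with a remainder of order $n^{-1/2}$.

The use of a modulus to measure statistical difficulty goes back to Donoho and Liu (1991). Zhu et al. (2016) develop a local version for convex optimization, with an adaptive method in dimension one that loses a logarithm. Our problem is infinite-dimensional and non-concave, and we lose no logarithm. The formulation of lower bounds around a given first-step estimator follows Balakrishnan, Kennedy and Wasserman (2023).

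**Structure of the paper.**

1. Section 2 describes the contract, its optimal payoff and the modulus $\omega$.
2. Section 3 sharpens the Pareto approximation, defines the estimator, and gives its convergence rate with matching lower bounds.
3. Section 4 establishes the change of rate at tail index one.
4. Section 5 compares the method with that of Lopez and Nkameni.

All proofs are gathered in section 7.

## 2 The hybrid cover and its optimal payoff

We define the criterion in section 2.1 and state our conditions in section 2.2. Section 2.3 describes the optimal payoff, and section 2.4 introduces the quantity that governs its estimation.

### 2.1 Contract and criterion

Let $Y\ge0$ be the loss, $\mathbf W\in\mathbb R^d$ the index, and $D\in\{0,1\}$ the trigger, with $Y>0$ when $D=1$. The two main cases are $D=\mathbf 1_{T(\mathbf W)>s}$ for a score $T$, and the *ideal trigger* $D=\mathbf 1_{Y>s}$. We suppose that

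$$p=\mathbb P(D=1)>0,\qquad b=E[Y(1-D)]<\infty.$$

Fix $0<x_-<x_+$, and let $\mathcal F$ be the set of all measurable $\phi:\mathbb R^d\to[x_-,x_+]$. The contract pays $X_\phi=Y(1-D)+s\phi(\mathbf W)D$, and its premium is $\pi_\phi=(1+\tau)E[X_\phi]$, with $\tau\ge0$. With the convention $0/0=1$, the criterion of Lopez and Nkameni is

$$\mathfrak L(\phi)=E\Big[L\Big(\frac{X_\phi}Y-c_\phi\Big)\Big],\qquad c_\phi=f(\pi_\phi).$$

Put $V=s/Y$. Given $D=1$, let $Q$ be the law of $\mathbf W$, $\bar Q$ the law of $(\mathbf W,V)$, and $\nu_w$ the law of $V$ given $\mathbf W=w$. We write $Qh=\int h\,dQ$, and $\|\cdot\|$ for the norm of $L^2(Q)$. Then $\pi_\phi=(1+\tau)(b+sp\,Q\phi)$ and

$$\mathfrak L(\phi)=(1-p)L(1-c_\phi)+p\,\bar Q\big[L(\phi(w)v-c_\phi)\big].\tag{2.1}$$

The payoff acts only on an event of probability $p$, so we measure performance by the regret per triggered claim,

$$\mathcal R(\phi)=p^{-1}\Big\{\sup_{\mathcal F}\mathfrak L-\mathfrak L(\phi)\Big\}.$$

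### 2.2 Conditions on the preferences

Let $\pi_-$ and $\pi_+$ be the premiums of the constant payoffs $x_-$ and $x_+$. Fix $K\ge1$ and $\bar c>0$.

**Assumption 1.** *The function $f:(0,\infty)\to[0,\bar c]$ is non-decreasing and $C^2$. On $I=[\pi_-/2,2\pi_+]$,*
$$(s+\pi)f'(\pi)+s\pi|f''(\pi)|\le K.$$

At a fixed threshold this inequality always holds for some $K$. Its purpose is to make the results uniform in $s$, and $f$ may depend on $s$. For the function $f_r(\pi)=\kappa\pi^\beta/(1+\pi^\beta)$ used by Lopez and Nkameni, we have $\pi f_r'\le\kappa\beta$ and $\pi|f_r''|\le(1+\beta)f_r'$. Only a bound on $sf_r'$ is then required.

**Assumption 2.** *The function $L$ is non-decreasing, concave and $C^3$. There is an interval $\mathcal V$, with $(0,1]\subset\mathcal V\subset(0,\infty)$, that contains $V$ when $D=1$ and satisfies the following. For $j=0,\dots,3$, $v\in\mathcal V$ and $(x,c)\in\mathcal K=[x_-/2,2x_+]\times[-1,\bar c+1]$,*
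$$(1+v)^j|L^{(j)}(xv-c)|\le K,\qquad |L^{(j)}(1-c)|\le K.$$

For $L_2(x)=-e^{-\mu x}$, this holds with any trigger. With the ideal trigger, the bounds hold for every $C^3$ function.

**Assumption 3.** *Every $\nu_w$ belongs to the set $\mathcal N$ of laws $\nu$ on $\mathcal V$ such that $\int v^2L''(xv-c)\,\nu(dv)\le-1/K$ for all $(x,c)\in\mathcal K$.*

If $L''<0$, it suffices that each $\nu_w$ give a fixed positive mass to a fixed compact subset of $(0,\infty)$.

Throughout, $C$ denotes a positive constant that may change from line to line and depends only on $K,\bar c,\tau,x_-,x_+$. It does not otherwise depend on $s$, $n$, $d$ or the distribution.

### 2.3 Form of the optimal payoff

Define the marginal benefit and the marginal cost of compensation by

$$g(x,c,w)=\int vL'(xv-c)\,\nu_w(dv),\qquad\Lambda(\phi)=(1+\tau)sf'(\pi_\phi)\,E\Big[L'\Big(\frac{X_\phi}Y-c_\phi\Big)\Big].$$

Let $\Gamma(\phi)=(\Lambda(\phi),c_\phi)$. This point lies in $\Theta=[0,\bar\lambda]\times[0,\bar c]$, where $\bar\lambda=(1+\tau)K^2$. Along a segment $\phi_r=\phi+rh$ of $\mathcal F$, differentiation of (2.1) gives

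$$\frac1p\frac d{dr}\mathfrak L(\phi_r)=Q\big[\{g(\phi_r,c_{\phi_r},\cdot)-\Lambda(\phi_r)\}h\big].\tag{2.2}$$

In particular $\mathcal R\le C$ on $\mathcal F$. Formula (2.2) also explains the bound on $sf'$ in Assumption 1. If $sf'$ were so large that $\Lambda$ always exceeded $g$, the cheapest payoff would be optimal and there would be nothing to calibrate.

For $\vartheta=(\lambda,c)\in[0,\infty)\times[0,\bar c]$, let

$$\phi_\vartheta(w)=\arg\max_{x\in[x_-,x_+]}\Big\{\int L(xv-c)\,\nu_w(dv)-\lambda x\Big\}.\tag{2.3}$$

The function in braces is strictly concave. We also set

$$\rho=p+\frac{sp}{b+sp}\le2.$$

The fraction is, up to constants, the share of the premium that finances the index-based part.

**Proposition 2.1.** *Under Assumptions 1 to 3, $\mathfrak L$ attains its maximum on $\mathcal F$. Every maximizer $\phi^*$ equals $\phi_{\vartheta^*}$ $Q$-almost everywhere, where $\vartheta^*=(\lambda^*,c^*)=\Gamma(\phi^*)$. Moreover, for all $\phi\in\mathcal F$,*

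$$\|\phi-\phi^*\|^2\le4K\,\mathcal R(\phi)+C\rho^2\{Q(\phi-\phi^*)\}^2.\tag{2.4}$$

### 2.4 A measure of the difficulty of calibration

By (2.4), a nearly optimal payoff can be far from $\phi^*$ only if its mean, and hence its premium, is different. We fix any maximizer $\phi^*$ and define, for $u\ge0$,

$$\omega(u)=\sup_{\phi\in\mathcal F}\big\{u\,|Q(\phi-\phi^*)|-\mathcal R(\phi)\big\}.$$

This function is non-decreasing, and $0\le\omega(u)\le(x_+-x_-)u$. It is of order $u$ if two maximizers have different premiums. If $\mathcal R(\phi)\ge|Q(\phi-\phi^*)|^q/K$ on $\mathcal F$ for some $q\ge2$, then $\omega(u)\le Ku^{q/(q-1)}$.

## 3 A calibration method for the exact criterion

Section 3.1 shows that an estimate of $\nu_w$ produces a two-parameter family containing a nearly optimal payoff. Section 3.2 explains how to select it. The rate is given in section 3.3, and its optimality in section 3.4.

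### 3.1 Approximation of the criterion and of its maximizer

Let $w\mapsto\hat\nu_w$ be any probability kernel with values in $\mathcal N$. Define $\hat g$ and $\hat\phi_\vartheta$ as $g$ and $\phi_\vartheta$, with $\hat\nu_w$ in place of $\nu_w$. The *first-step error* is

$$\varepsilon=\|\hat g(\phi^*,c^*,\cdot)-g(\phi^*,c^*,\cdot)\|.$$

The natural choice for heavy tails uses the law $\nu^{(\gamma)}$ with distribution function $v^{1/\gamma}$ on $(0,1]$. If $L''<0$, these laws belong to $\mathcal N$ for $0<\gamma\le\gamma_+$ and a suitable $K$, since their second moment is $1/(1+2\gamma)$. For a conditional tail index $\gamma(w)$, let

$$\Delta_s(w)=\nu_w((1,\infty))+\int_0^1\big|\nu_w((0,v])-v^{1/\gamma(w)}\big|\,dv.$$

The first term accounts for false triggers. With the ideal trigger it vanishes, and $\nu_w((0,v])=S(s/v|w)/S(s|w)$ for almost every $v$, where $S(\cdot|w)$ is the conditional survival function of $Y$. In that case $\sup_w\Delta_s(w)\to0$ if $S(\cdot|w)$ is regularly varying uniformly in $w$.

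Let $\mathfrak L^*$ be (2.1) with $\nu_w$ replaced by $\nu^{(\gamma(w))}$. It is explicit, because

$$\int L(xv-c)\,\nu^{(\gamma)}(dv)=L(x-c)-x^{-1/\gamma}\int_0^xy^{1/\gamma}L'(y-c)\,dy.$$

For $L_2$ and the ideal trigger, this is the approximation of Lopez and Nkameni. (The factor $x^{-1/\gamma}$ appears in their proof, though not in their statement.)

**Theorem 3.1.** *Let Assumptions 1 to 3 hold.*

1. *We have $\sup_{\mathcal F}|\mathfrak L-\mathfrak L^*|\le Cp\,Q\Delta_s$.*
2. *If $\hat\nu_w=\nu^{(\hat\gamma(w))}$, then $\varepsilon\le C(\|\hat\gamma-\gamma\|+\|\Delta_s\|)$.*
3. *For any kernel $\hat\nu$ with values in $\mathcal N$ and any $\vartheta\in[0,\infty)\times[0,\bar c]$,*
$$\|\hat\phi_\vartheta-\phi^*\|^2+\mathcal R(\hat\phi_\vartheta)\le C(\varepsilon^2+|\vartheta-\vartheta^*|^2).$$

The proof is in section 7.2. The factor $p$ in point 1 matters: $\mathfrak L$ varies by only $O(p)$ over $\mathcal F$, so a remainder that merely tends to zero does not locate the maximizer. Point 3 shows that the family $\{\hat\phi_\vartheta\}$ contains a payoff whose regret is quadratic in the approximation error.

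### 3.2 Optimization of the index-based part

Let $\mathbb P_n$ be the empirical measure of $n$ i.i.d. copies of $(Y,\mathbf W,D)$, and let $\hat p=\mathbb P_nD$. Let $\hat b\ge0$ be an estimator of $b$, and put

$$\hat\pi_\phi=(1+\tau)\big(\hat b+s\,\mathbb P_n[D\phi(\mathbf W)]\big).$$

Define $\hat c_\phi$, $\hat{\mathfrak L}$, $\hat\Lambda$ and $\hat\Gamma$ by substituting $\hat\pi_\phi$ for $\pi_\phi$ and $\mathbb P_n$ for $E$. The procedure is as follows.

- **Step 1.** Build $\hat\nu$, with values in $\mathcal N$, by any method, from data independent of these $n$ observations. One may split the loss database in two, and use any additional index data.
- **Step 2.** Return $\hat\phi=\hat\phi_{\hat\vartheta}$, where
$$\hat\vartheta\in\arg\max_{\vartheta\in[0,\infty)\times[0,\bar c]}\Big\{\hat{\mathfrak L}(\hat\phi_\vartheta)-\hat p\,\big|\vartheta-\hat\Gamma(\hat\phi_\vartheta)\big|^2\Big\}.\tag{3.1}$$

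If $\hat p=0$, we return $x_-$. Otherwise the objective is continuous and tends to $-\infty$ as $\lambda\to\infty$, so a measurable maximizer exists.

Step 2 is two-dimensional and has no tuning parameter. The penalty asks that the multiplier used to build a payoff agree with the marginal cost of that payoff, as it does at the optimum. Penalizing first-order conditions is a known device in nonlinear programming (Di Pillo and Grippo, 1979). Here it serves to localize the statistical error.

### 3.3 Convergence rate

Let $\eta=|\hat b-b|/(b+sp)$ be the relative error made on the premium through $\hat b$. The following is our main result.

**Theorem 3.2.** *Let Assumptions 1 to 3 hold, and let $n\ge1$ and $t\ge1$. Conditionally on Step 1, with probability at least $1-e^{-t}$,*

$$\mathcal R(\hat\phi)\le C(\varepsilon^2+\zeta^2)+\omega(C\zeta),\qquad\zeta=\sqrt{\frac t{np}}+\eta.$$

*If $Y(1-D)\le Ks$, as for the ideal trigger, and $\hat b=\mathbb P_n[Y(1-D)]$, the bound holds with $\zeta=\sqrt{t/(np)}$.*

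The proof is in section 7.3. The term $\eta$ can also be dropped when only $E[Y^2(1-D)]\le Ks(b+sp)$. It suffices to take for $\hat b$ a median-of-means estimator. For $n\ge Ct$, its error is at most $C\sqrt{t\operatorname{Var}(Y(1-D))/n}$ with probability at least $1-e^{-t}$ (Lugosi and Mendelson, 2019).

In these cases the regret never exceeds $C(\varepsilon^2+\sqrt{t/(np)})$. Under the growth condition of section 2.4, the second term improves to $(t/(np))^{q/(2q-2)}$, although the procedure does not know $q$.

### 3.4 Optimality of the rate

A lower bound requires that the index leave some uncertainty about the loss.

**Assumption 4.** *For all $w$, all $x,x'\in[x_-,x_+]$ and all $c,c'\in[0,\bar c]$,*
$$\operatorname{Var}_{\nu_w}\big[L(x'V-c')-L(xV-c)\big]\ge(x'-x)^2/K.$$

For $L_2$, this holds as soon as the laws $\nu_w$ have densities bounded below on a common interval (Lemma 7.2).

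Let $P$ be the law of $(Y,\mathbf W,D)$, and let $0<\delta\le1/2$. Denote by $\mathcal P(\delta)$ the set of laws obtained from $P$ by replacing $\nu_w(dv)$ with $\{1+\delta z(w,v)\}\nu_w(dv)$, where $|z|\le1$ and $\int z(w,v)\,\nu_w(dv)=0$. These laws share the distribution of $(\mathbf W,D,Y(1-D))$, and hence all premiums. They satisfy Assumptions 1 to 3 with constant $2K$. We write $\mathcal R_{P'}$ and $\omega_{P'}$ for the regret and the modulus under $P'$.

A *rule* $\tilde\phi$ is any possibly randomized function of $n$ observations, with values in $\mathcal F$. It may depend on $P$. It therefore knows the law of the index, and can simulate any amount of additional index data.

**Theorem 3.3.** *Let Assumptions 1 to 4 hold, and let $0<\delta\le1/2$.*

1. *There are $P_+,P_-\in\mathcal P(\delta)$ such that*
$$\mathcal R_{P_+}(\phi)+\mathcal R_{P_-}(\phi)\ge\omega(\delta/C)\quad\text{for all }\phi\in\mathcal F.\tag{3.2}$$
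*If $Y$ given $\mathbf W=w$ and $D=1$ is of Pareto type under $P$, it remains so under $P_\pm$, with the same tail index. If $\delta=\sqrt{t/(8np)}$, every rule satisfies*
$$\max_{\pm}P_\pm\Big(\mathcal R_{P_\pm}(\tilde\phi)\ge\tfrac12\,\omega(\delta/C)\Big)\ge\tfrac14e^{-t}.$$

2. *Suppose that $Q$ has no atom and that $Q(x_-+1/K\le\phi^*\le x_+-1/K)\ge1/K$. Then $\omega(u)\ge u^2/C$ for $u\le1$. Moreover, for every $n$ and every rule,*
$$\sup_{P'\in\mathcal P(\delta)}E_{P'}\big[\mathcal R_{P'}(\tilde\phi)\big]\ge\delta^2/C.$$

3. *Every $P'\in\mathcal P(\delta)$ satisfies $\omega_{P'}(u)\le\omega(C(u+\delta))+C(u+\delta)^2$.*

The proof is in section 7.4. Point 1 matches the last term of Theorem 3.2, around every distribution and at every confidence level, up to constants inside and outside $\omega$. By point 3, the upper bound holds uniformly on the neighborhood used in that lower bound.

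Point 2 treats the other two terms, when the optimal payoff is not almost always at a constraint. The term $t/(np)$ is then absorbed by the modulus. Furthermore, the first step $\hat\nu=\nu$ has error at most $K\delta$ under every law in $\mathcal P(\delta)$. Hence $\varepsilon^2$ cannot be improved without further assumptions on the conditional distribution.

## 4 Role of the tail index

In this section the trigger is ideal and $\hat b$ is the sample mean. We first compute the order of $\omega$ at high thresholds, and then consider thresholds beyond the range of the data.

**Theorem 4.1.**

1. *Let Assumptions 1 to 3 hold. There is $\rho_0>0$, depending only on $K,\bar c,\tau,x_\pm$, with the following property. If $\rho\le\rho_0$, the maximizer is unique in $L^2(Q)$, $\omega(u)\le2Ku^2$, and with probability at least $1-e^{-t}$,*
$$\mathcal R(\hat\phi)+\|\hat\phi-\phi^*\|^2\le C\Big(\varepsilon^2+\frac t{np}\Big).$$
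*If $Y$ is of Pareto type with tail index $\gamma\le1$, then $\rho\to0$ as $s\to\infty$.*

2. *Let $\gamma>1$ and $x_+>1+\gamma$. Take $L=L_2$ and $f=f_r$, with $\beta=1/(\gamma-1)$ and any $\mu,\kappa>0$. There is $K$ such that, for every large $s$, some Pareto variable $Y$ with tail index $\gamma$, independent of $\mathbf W$, satisfies Assumptions 1 to 4 and $\omega(u)\ge u/K$ for all $u\ge0$.*

The proof is in section 7.5. In the second case, Theorems 3.2 and 3.3 show that the optimal regret is of order $(np)^{-1/2}$, even if $\gamma$, $S(s|\cdot)$ and the law of the index are known.

The difference comes from the premium. When $\gamma\le1$, the upper layer accounts for a vanishing share of it, so the cost of that layer is almost linear in the payoff. When $\gamma>1$, this share does not vanish. The concavity of $f$ can then make a cheap contract and an expensive one equally attractive.

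Theorem 3.2 is informative when $np$ is large. When $\rho$ is small, one can do without any observed loss above $s$ in Step 2. Put $\check\pi=(1+\tau)\hat b$ and

$$\check\vartheta=\big((1+\tau)sf'(\check\pi)L'(1-f(\check\pi)),\ f(\check\pi)\big),$$

with $\check\vartheta=0$ if $\hat b=0$.

**Proposition 4.2.** *Under Assumptions 1 to 3, $\mathcal R(\hat\phi_{\check\vartheta})\le C(\varepsilon^2+\rho^2+\eta^2)$. If $E[Y]<\infty$, then $\rho+\eta\to0$ in probability as $n,s\to\infty$, at any relative speed.*

## 5 Comparison with the plug-in calibration

Take the ideal trigger and the first step of Lopez and Nkameni, with $\sup_w|\hat\gamma(w)-\gamma(w)|=O_P(\varepsilon_n)$. When $\rho\le\rho_0$, Theorems 3.1 and 4.1 give

$$\|\hat\phi-\phi^*\|=O_P\big(\varepsilon_n+\|\Delta_s\|+(np)^{-1/2}\big).$$

This is the counterpart of their Theorem 3.2, with three differences.

- The target maximizes the exact criterion over all of $\mathcal F$. It is at least as good as any member of a parametric family or neural network class contained in $\mathcal F$.
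- The threshold may grow with $n$. No estimator of $S(s|\cdot)$ is needed, and sample splitting removes the Donsker conditions.
- The error on the premium is included. Their proof treats the estimated premium as exact, although it is computed from the $n$ losses.

Theorem 3.3 also limits what additional index data can achieve. Its lower bounds do not involve $m$, so they persist when $m$ is arbitrarily larger than $n$.

When the criterion is not concave, Step 2 improves the rate itself. Call a rule *plug-in* if it uses only the first step, $S(s|\cdot)$, the variables $(\mathbf W_i,D_i,Y_i(1-D_i))$ and additional index data. The maximizer of the empirical version of $\mathfrak L^*$, over any subset of $\mathcal F$, is such a rule.

**Corollary 5.1.** *In the setting of Theorem 4.1(2), take $\hat\nu_w=\nu^{(\gamma)}$ and $0<\delta\le1/2$. There are two Pareto-type laws, with tail index $\gamma$ and first-step error at most $K\delta$, such that:*

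- *every plug-in rule has regret at least $\delta/C$ with probability at least $1/2$ under one of them, whatever $n$ and $m$;*
- *under both, $\hat\phi$ has regret at most $C(\delta^2+\sqrt{t/(np)})$ with probability at least $1-e^{-t}$.*

For $\delta=(np)^{-1/4}$, the rate thus improves from $(np)^{-1/4}$ to the optimal $(np)^{-1/2}$.

## 6 Conclusion

The index-based part of a hybrid contract can be calibrated without choosing a parametric family. A tail model supplies the shape of the payoff, and the exact empirical criterion selects its level. The error of the tail model then enters the regret only through its square. The remaining error depends on how well the optimal premium is identified, and it cannot be improved.

Our analysis requires curvature of $L$, so it does not cover $L(x)=x$. It treats the trigger as given and the payoff as a bounded multiple of $s$. We have not sought sharp constants or limiting distributions, and the numerical behavior of the method remains to be studied.

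## 7 Appendix

Sections 7.1 to 7.5 prove the results in the order in which they were stated. Section 7.6 contains two technical lemmas. We use repeatedly that $\pi_-$ and $\pi_+$ are comparable to $b+sp$, and that on $\mathcal K$ both $g$ and $\hat g$ satisfy

$$0\le g\le K,\qquad-K\le\partial_xg\le-1/K,\qquad|\partial_cg|\le K.\tag{7.1}$$

Their second derivatives in $(x,c)$ are continuous and bounded by $K$.

### 7.1 Proof of Proposition 2.1

The set $\mathcal F$ is convex and weakly compact in $L^2(Q)$. With $c_\phi$ replaced by a free variable $c$, the right side of (2.1) is concave and continuous in $(\phi,c)$, hence weakly upper semicontinuous. The maps $\phi\mapsto Q\phi$ and $\phi\mapsto c_\phi$ are weakly continuous. Thus the maximum of $\mathfrak L$ is attained, and so is the supremum defining $\omega$.

Apply (2.2) at $\phi^*$, in the direction of a payoff equal to $x_-$ or $x_+$ on an arbitrary measurable set and to $\phi^*$ elsewhere. For $Q$-almost every $w$, we obtain

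$$\{\lambda^*-g(\phi^*(w),c^*,w)\}\{x-\phi^*(w)\}\ge0\quad\text{for all }x\in[x_-,x_+].\tag{7.2}$$

This is the optimality condition in (2.3), so $\phi^*=\phi_{\vartheta^*}$.

For $\phi,\phi'\in\mathcal F$ and $h=\phi'-\phi$, the premiums differ by $(1+\tau)sp|Qh|$. On $I$ we have $f'\le K/s$ and $s|f''|\le C/(b+sp)$. Together with Assumption 2, this gives

$$|c_{\phi'}-c_\phi|\le Cp|Qh|,\qquad|\Gamma(\phi')-\Gamma(\phi)|\le C\rho\|h\|.\tag{7.3}$$

Now let $h=\phi-\phi^*$. Integrate (2.2) from $\phi^*$ to $\phi$, and use (7.3) to replace $\Gamma(\phi_r)$ by $\vartheta^*$. This yields

$$\Big|\mathcal R(\phi)-\int_0^1Q\big[\{\lambda^*-g(\phi^*+rh,c^*,\cdot)\}h\big]dr\Big|\le C\rho|Qh|\,\|h\|.$$

Put $B(\phi)=Q[\{\lambda^*-g(\phi^*,c^*,\cdot)\}h]$, which is non-negative by (7.2). By (7.1), the integral lies between $B(\phi)+\|h\|^2/(2K)$ and $B(\phi)+K\|h\|^2/2$. Hence

$$\frac{\|h\|^2}{2K}-C\rho|Qh|\,\|h\|\le\mathcal R(\phi)\le B(\phi)+C\|h\|^2.\tag{7.4}$$

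The left inequality and Young's inequality give (2.4). ∎

### 7.2 Proof of Theorem 3.1

Let $\psi(v)$ be $L(xv-c)$ or $vL'(xv-c)$. It is bounded by $K$ on $\mathcal V$, and $|\psi'|\le C$ on $(0,1]$. Integration by parts gives

$$\int\psi\,d(\nu_w-\nu^{(\gamma(w))})=\int_{v>1}\{\psi(v)-\psi(1)\}\,\nu_w(dv)-\int_0^1\big\{\nu_w((0,v])-v^{1/\gamma(w)}\big\}\psi'(v)\,dv.$$

The absolute value is at most $C\Delta_s(w)$, which proves point 1. Point 2 follows from this bound, the same identity applied to $\nu^{(\hat\gamma(w))}$, and

$$\int_0^1|v^{1/\hat\gamma}-v^{1/\gamma}|\,dv=\Big|\frac{\hat\gamma}{1+\hat\gamma}-\frac\gamma{1+\gamma}\Big|\le|\hat\gamma-\gamma|.$$

For point 3, let $h=\hat\phi_\vartheta-\phi^*$, and omit the argument $w$. The optimality of $\hat\phi_\vartheta$ and (7.1) give

$$0\le\{\hat g(\hat\phi_\vartheta,c)-\lambda\}h\le\{\hat g(\phi^*,c)-\lambda\}h-h^2/K.$$

With $Z=\hat g(\phi^*,c)-g(\phi^*,c^*)-\lambda+\lambda^*$, this reads

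$$\{\lambda^*-g(\phi^*,c^*)\}h+h^2/K\le Zh.$$

Both terms on the left are non-negative, by (7.2). Thus $|h|\le K|Z|$, and the first term is at most $KZ^2$. Since $\|Z\|\le\varepsilon+C|\vartheta-\vartheta^*|$, the right inequality of (7.4) completes the proof. ∎

### 7.3 Proof of Theorem 3.2

We condition on Step 1 of the procedure and put $\xi=\sqrt{t/(np)}$. Since $\mathcal R\le C$, the bound is trivial unless $\zeta$ is below a small constant, which we assume. Let $\phi^\circ=\hat\phi_{\vartheta^*}$. For $\vartheta\in\Theta$ and $r\in[0,1]$, let

$$\phi_{\vartheta,r}=\phi^\circ+r(\hat\phi_\vartheta-\phi^\circ),\qquad q_\vartheta=\frac{\hat\phi_\vartheta-\phi^\circ}{|\vartheta-\vartheta^*|},$$

with $q_{\vartheta^*}=0$.

**Step 1: a uniform deviation bound.** Let $\mathcal H$ consist of the following functions of $(w,v)$, for $\vartheta\in\Theta$, $r\in[0,1]$ and $c\in[0,\bar c]$:

$$1,\qquad\phi_{\vartheta,r},\qquad L'(\phi_{\vartheta,r}v-c),\qquad q_\vartheta,\qquad vL'(\phi_{\vartheta,r}v-c)\,q_\vartheta.$$

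By Lemma 7.1, $\mathcal H$ is bounded by $C$, and its bracketing entropy integral in $L^2(\bar Q)$ is at most $C$. The expected supremum of an empirical process is bounded by a universal multiple of this integral (van der Vaart, 1998, Corollary 19.35).

Given $D_1,\dots,D_n$, the $N=n\hat p$ triggered observations are i.i.d. with law $\bar Q$. Let $\bar Q_N$ be their empirical measure. By the preceding bound and the bounded differences inequality, $\sup_{\mathcal H}|(\bar Q_N-\bar Q)h|\le C\sqrt{t/N}$ with conditional probability at least $1-e^{-t}/2$. By Bernstein's inequality, $|\hat p-p|\le Cp\xi$ with probability at least $1-e^{-t}/2$. Finally,

$$(\mathbb P_n-P)[Dh]=\hat p\,(\bar Q_N-\bar Q)h+(\hat p-p)\,\bar Qh.$$

Therefore, with probability at least $1-e^{-t}$,

$$p/2\le\hat p\le2p,\qquad\sup_{h\in\mathcal H}|(\mathbb P_n-P)[Dh]|\le Cp\xi.\tag{7.5}$$

We work on this event from now on.

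**Step 2: errors on the price and on the criterion.** For $\phi=\phi_{\vartheta,r}$, (7.5) gives

$$|\hat\pi_\phi-\pi_\phi|\le C\{\eta(b+sp)+sp\xi\}\le C\zeta\pi_-.$$

So $\hat\pi_\phi\in I$. By Assumption 1, both $|\hat c_\phi-c_\phi|$ and $s|f'(\hat\pi_\phi)-f'(\pi_\phi)|$ are at most $C\zeta$. Moreover,

$$\mathbb P_nL'(X_\phi/Y-\hat c_\phi)=(1-\hat p)L'(1-\hat c_\phi)+\mathbb P_n[DL'(\phi V-\hat c_\phi)]$$

is within $C\zeta$ of $E[L'(X_\phi/Y-c_\phi)]$. Hence

$$|\hat\Gamma(\phi_{\vartheta,r})-\Gamma(\phi_{\vartheta,r})|\le C\zeta.\tag{7.6}$$

For $\lambda\ge\bar\lambda$ we have $\hat\phi_\vartheta\equiv x_-$, by (7.1). Also $\hat\Lambda(x_-)\le\bar\lambda$, because $\hat\pi_{x_-}\in I$. Reducing a larger $\lambda$ to $\bar\lambda$ therefore strictly increases the objective in (3.1), so $\hat\vartheta\in\Theta$.

The empirical version of (2.2) is

$$\frac d{dr}\hat{\mathfrak L}(\phi_{\vartheta,r})=|\vartheta-\vartheta^*|\;\mathbb P_n\Big[D\big\{VL'(\phi_{\vartheta,r}V-\hat c_{\phi_{\vartheta,r}})-\hat\Lambda(\phi_{\vartheta,r})\big\}q_\vartheta\Big].$$

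Replace $\hat\Gamma$ by $\Gamma$ using (7.6), and then $\mathbb P_n$ by $P$ using (7.5). Each replacement costs at most $Cp\zeta|\vartheta-\vartheta^*|$. Integrating in $r$, we obtain, for all $\vartheta\in\Theta$,

$$\big|(\hat{\mathfrak L}-\mathfrak L)(\hat\phi_\vartheta)-(\hat{\mathfrak L}-\mathfrak L)(\phi^\circ)\big|\le Cp\zeta\,|\vartheta-\vartheta^*|.\tag{7.7}$$

**Step 3: localization.** Let $J(\vartheta)=|\vartheta-\hat\Gamma(\hat\phi_\vartheta)|$. Theorem 3.1 gives $\mathcal R(\phi^\circ)\le C\varepsilon^2$ and $\|\phi^\circ-\phi^*\|\le C\varepsilon$. Since $\vartheta^*=\Gamma(\phi^*)$, (7.3) and (7.6) give $J(\vartheta^*)\le C(\varepsilon+\zeta)$. Comparing $\hat\vartheta$ with $\vartheta^*$ in (3.1), and using (7.7), we get

$$\mathcal R(\hat\phi)+\tfrac12J(\hat\vartheta)^2\le C(\varepsilon^2+\zeta^2)+C\zeta|\hat\vartheta-\vartheta^*|.\tag{7.8}$$

Put $a=|Q(\hat\phi-\phi^*)|$. By (7.6), (7.3) and (2.4),

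$$|\hat\vartheta-\vartheta^*|\le J(\hat\vartheta)+C\zeta+|\Gamma(\hat\phi)-\Gamma(\phi^*)|\le J(\hat\vartheta)+C\zeta+C\sqrt{\mathcal R(\hat\phi)}+Ca.$$

Insert this in (7.8), and absorb the terms in $J(\hat\vartheta)$ and $\sqrt{\mathcal R(\hat\phi)}$ by Young's inequality. For a constant $C_1$,

$$\tfrac34\mathcal R(\hat\phi)\le C(\varepsilon^2+\zeta^2)+C_1\zeta a.$$

By the definition of $\omega$, $4C_1\zeta a\le\omega(4C_1\zeta)+\mathcal R(\hat\phi)$. The first assertion follows.

If $Y(1-D)\le Ks$, its variance is at most $Ksb$. Bernstein's inequality then gives $|\hat b-b|\le C(\sqrt{sbt/n}+st/n)$ with probability at least $1-e^{-t}$. Since $b+sp\ge\max(sp,2\sqrt{bsp})$, we get $\eta\le C(\xi+\xi^2)$. Applying both bounds with $t+\log2$ proves the second assertion. ∎

### 7.4 Proof of Theorem 3.3

Premiums are the same throughout $\mathcal P(\delta)$. The criterion under the perturbation $z$ is therefore

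$$\mathfrak L_{P'}(\phi)=\mathfrak L(\phi)+p\delta\,T_z(\phi),\qquad T_z(\phi)=\bar Q[z\,L(\phi v-c_\phi)].\tag{7.9}$$

**Point 1.** Take $\phi_1\in\mathcal F$ such that $h=\phi_1-\phi^*$ has $Q|h|>0$, and let

$$A(w,v)=L(\phi_1(w)v-c_{\phi_1})-L(\phi^*(w)v-c^*).$$

By Assumption 2 and (7.3), $2|A(w,v)|\le C_0(|h(w)|+Q|h|)$ for a constant $C_0$. Hence

$$z(w,v)=\frac{A(w,v)-\int A(w,\cdot)\,d\nu_w}{C_0(|h(w)|+Q|h|)}$$

is an admissible perturbation. Assumption 4 and the Cauchy–Schwarz inequality give

$$\bar Q[zA]\ge\frac1{KC_0}\,Q\Big[\frac{h^2}{|h|+Q|h|}\Big]\ge\frac{Q|h|}{2KC_0}.$$

Let $P_\pm$ correspond to $\pm z$. For any $\phi\in\mathcal F$, the terms $T_z(\phi)$ cancel in the following sum:

$$\begin{aligned}\mathcal R_{P_+}(\phi)+\mathcal R_{P_-}(\phi)&\ge p^{-1}\{\mathfrak L_{P_+}(\phi_1)-\mathfrak L_{P_+}(\phi)+\mathfrak L_{P_-}(\phi^*)-\mathfrak L_{P_-}(\phi)\}\\&=\delta\,\bar Q[zA]-\mathcal R(\phi_1)+2\mathcal R(\phi)\\&\ge\frac\delta{2KC_0}|Qh|-\mathcal R(\phi_1).\end{aligned}$$

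If $\omega(\delta/(2KC_0))>0$, choose $\phi_1$ attaining this supremum. Otherwise take $P_\pm=P$. This proves (3.2). The factors $1\pm\delta z(w,v)$ have positive limits as $v\to0$, so Pareto-type tails and their indices are preserved.

The $\chi^2$ divergence of $P_+$ from $P_-$ is at most $8p\delta^2$. The Kullback–Leibler divergence between the two laws of the sample is thus at most $8np\delta^2=t$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), $P_+(\mathcal E)+P_-(\mathcal E^c)\ge e^{-t}/2$ for every event $\mathcal E$. Take $\mathcal E=\{\mathcal R_{P_+}(\tilde\phi)\ge\omega(\delta/C)/2\}$ and apply (3.2).

**Point 2.** Let $\mathcal A=\{x_-+1/K\le\phi^*\le x_+-1/K\}$. On $\mathcal A$, (7.2) gives $g(\phi^*,c^*,\cdot)=\lambda^*$. If $|\sigma|\le\mathbf 1_{\mathcal A}$ and $0\le r\le1/K$, then $\phi^*+r\sigma\in\mathcal F$, and (7.4) gives

$$\mathcal R(\phi^*+r\sigma)\le Cr^2.\tag{7.10}$$

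Taking $\sigma=\mathbf 1_{\mathcal A}$, and $r$ a small multiple of $u$, proves that $\omega(u)\ge u^2/C$.

Next let $G(w,v)=vL'(\phi^*(w)v-c^*)\in[0,K]$ and $z=(G-\int G\,d\nu_w)/K$. Letting $x'\to x$ with $c'=c$ in Assumption 4 shows that $\int zG\,d\nu_w\ge K^{-2}$.

Split $\mathcal A$ into $M$ cells $\mathcal A_j$ of equal $Q$-measure. Let $\sigma=\sum_j\sigma_j\mathbf 1_{\mathcal A_j}$, with independent uniform signs $\sigma_j$, and let $P_\sigma$ correspond to the perturbation $\sigma z$. By (7.9) and (7.10),

$$\mathcal R_{P_\sigma}(\tilde\phi)\ge-Cr^2+\delta\,T_{\sigma z}(\phi^*+r\sigma)-\delta\,T_{\sigma z}(\tilde\phi).$$

A Taylor expansion and (7.3) give

$$T_{\sigma z}(\phi^*+r\sigma)\ge T_{\sigma z}(\phi^*)+rK^{-3}-Cr^2-Cr|Q\sigma|.$$

We now average over the signs and the data. We have $E[T_{\sigma z}(\phi^*)]=0$ and $E|Q\sigma|\le M^{-1/2}$. Moreover,

$$T_{\sigma z}(\tilde\phi)=\sum_j\sigma_j\,T_{z\mathbf 1_{\mathcal A_j}}(\tilde\phi),$$

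and each term is bounded by $K/M$. On the event that no triggered observation falls in $\mathcal A_j$, the sign $\sigma_j$ remains uniform given the data. The complementary event has probability at most $np/M$. Hence $|E[T_{\sigma z}(\tilde\phi)]|\le Knp/M$.

Letting $M\to\infty$, the supremum in the statement is at least $\delta rK^{-3}-Cr^2$. It remains to take for $r$ a small multiple of $\delta$.

**Point 3.** Let $\bar\omega(u)=\sup_\phi\{u\|\phi-\phi^*\|-\mathcal R(\phi)\}$. By (2.4) and Young's inequality, $2\bar\omega(u)\le\omega(Cu)+Cu^2$. By (7.9) and (7.3),

$$U(\phi):=p^{-1}\{\mathfrak L_{P'}(\phi)-\mathfrak L_{P'}(\phi^*)\}\le C\delta\|\phi-\phi^*\|-\mathcal R(\phi).$$

Let $\phi'$ maximize $\mathfrak L_{P'}$. Since $U(\phi')\ge0$, we have $-\mathcal R_{P'}(\phi)=U(\phi)-U(\phi')\le U(\phi)+U(\phi')$. The triangle inequality through $\phi^*$ then gives

$$u|Q(\phi-\phi')|-\mathcal R_{P'}(\phi)\le2\bar\omega(u+C\delta).\qquad∎$$

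### 7.5 Proofs for sections 4 and 5

**Theorem 4.1, point 1.** If $C\rho^2\le1/2$ in (2.4), then $\|\phi-\phi^*\|^2\le8K\mathcal R(\phi)$. This gives uniqueness and $\omega(u)\le2Ku^2$, and Theorem 3.2 gives the rate.

Let $S_Y$ be the survival function of $Y$. Then $p=S_Y(s)$ and $b+sp=\int_0^sS_Y$. If $\gamma<1$, we have $sS_Y(s)\to0$. If $\gamma=1$, the function $l(y)=yS_Y(y)$ is slowly varying, so $l(s)^{-1}\int_1^sl(y)y^{-1}dy\to\infty$ (Bingham, Goldie and Teugels, 1987, Proposition 1.5.9a). In both cases $\rho\to0$.

**Theorem 4.1, point 2.** Let $\alpha=1/\gamma$, so that $\beta=\alpha/(1-\alpha)$ and $(1-\alpha)(1+\beta)=1$. Take $S_Y(y)=\min(1,\ell y^{-\alpha})$, with $\ell$ in a compact interval $[\ell_-,\ell_+]\subset(0,\infty)$ chosen below. For large $s$, $\nu_w=\nu^{(\gamma)}$ does not depend on $w$. By Proposition 2.1, every maximizer is a constant $a\in[x_-,x_+]$.

As $s\to\infty$, uniformly in $a$ and $\ell$, we have $p=\ell s^{-\alpha}$, $b/(sp)\to\beta$, $c_a\to\kappa$, and

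$$sf_r'(\pi_a)\longrightarrow\kappa\beta\{(1+\tau)\ell(\beta+a)\}^{-1-\beta}.$$

In the same way $sf_r'$ stays bounded on $I$. With Lemma 7.2, Assumptions 1 to 4 therefore hold with a constant independent of $s$.

By (2.2), $p^{-1}\{\mathfrak L(a)-\mathfrak L(x_-)\}$ converges to a function $F_\ell(a)$, together with its derivative and uniformly in $(a,\ell)$. The limit satisfies

$$F_\ell'(a)=\mu e^{\mu\kappa}(\beta+a)^{-1-\beta}\{R(a)-A_0\,\ell^{-1-\beta}\},$$

where $A_0=\kappa\beta(1+\tau)^{-\beta}e^{-\mu}$ and

$$R(a)=\alpha\,\frac{(\beta+a)^{1+\beta}}{a^{1+\alpha}}\int_0^ay^\alpha e^{-\mu y}\,dy.$$

Since $\beta-\alpha=\alpha\beta$, the fraction is non-decreasing for $a\ge1+\gamma$. Thus $R$ is strictly increasing on $[a_0,x_+]$, where $a_0=\max(x_-,1+\gamma)$. On this interval $F_\ell'$ vanishes at most once, and can change sign only from negative to positive.

Fix $a_0<a_1<a_2<x_+$. It follows that

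$$\max_{[a_1,a_2]}F_\ell<\max\{F_\ell(a_0),F_\ell(x_+)\}.$$

Choose $\ell_-$ so small that $F'_{\ell_-}<0$ on $[x_-,x_+]$, and $\ell_+$ so large that $F'_{\ell_+}>0$ there. By compactness and uniform convergence, for large $s$ and all $\ell\in[\ell_-,\ell_+]$, no maximizer of $\mathfrak L$ lies in $[a_1,a_2]$. Moreover, the continuous function

$$\ell\longmapsto\max_{a\ge a_2}\mathfrak L(a)-\max_{a\le a_1}\mathfrak L(a)$$

is negative at $\ell_-$ and positive at $\ell_+$. At one of its zeros, there are two maximizers at distance at least $a_2-a_1$. For any choice of $\phi^*$, this gives $\omega(u)\ge u(a_2-a_1)/2$. ∎

**Proposition 4.2.** Since $\mathcal R\le C$, we may assume that $\rho+\eta$ is small. Then $|\check\pi-\pi_{\phi^*}|\le C(\rho+\eta)\pi_-$, so $\check\pi\in I$. Also,

$$|E[L'(X_{\phi^*}/Y-c^*)]-L'(1-c^*)|\le Kp.$$

Assumptions 1 and 2 give $|\check\vartheta-\vartheta^*|\le C(\rho+\eta)$, and Theorem 3.1 applies. If $E[Y]<\infty$, then $sp\to0$, $b\to E[Y]>0$, and

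$$E|\hat b-b|\le E|\mathbb P_nY-E[Y]|+2E[Y\mathbf 1_{Y>s}]\longrightarrow0.\qquad∎$$

**Corollary 5.1.** Take $P_\pm$ from Theorem 3.3. By (3.2) and Theorem 4.1(2), the two regrets of any payoff add up to at least $\delta/C$. A plug-in rule has the same distribution under $P_+$ and $P_-$, which proves the first claim. The second follows from Theorem 3.2, with $\varepsilon\le K\delta$ and $\omega_{P_\pm}(u)\le(x_+-x_-)u$. ∎

### 7.6 Technical lemmas

**Lemma 7.1.** *The class $\mathcal H$ of section 7.3 is bounded by $C$. For $0<\delta<1$, it is covered by at most $(C/\delta)^C$ brackets of length $\delta$ in $L^1(\bar Q)$, and hence of length at most $C\sqrt\delta$ in $L^2(\bar Q)$.*

**Proof.** These properties are preserved by finite unions, sums and products. They hold for any bounded class that is $C$-Lipschitz, in the supremum norm, in a bounded parameter of fixed dimension. By Assumption 2, it is thus enough to show that $\vartheta\mapsto\hat\phi_\vartheta(w)$ is $C$-Lipschitz, and to treat the class $\{q_\vartheta\}$. We do so by writing $\hat\phi_\vartheta(w)$ as a difference of convex functions of $\vartheta$.

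Fix $w$. For $\vartheta\in\mathbb R\times(-1,\bar c+1)$, let $\psi(\vartheta)$ be the maximizer in (2.3), with $\hat\nu_w$ in place of $\nu_w$, over the larger interval $[x_-/2,2x_+]$. It is unique, hence continuous in $\vartheta$. Where it is interior, it solves $\hat g(\psi,c,w)=\lambda$. By (7.1) and the implicit function theorem, it is $C^2$ there, with first and second derivatives bounded by $C$.

Let $\chi$ be a fixed non-decreasing $C^2$ function, equal to the identity on $[x_-,x_+]$, and constant on each of $(-\infty,3x_-/4]$ and $[3x_+/2,\infty)$. Then $H=\chi\circ\psi$ is $C^2$ everywhere, with first and second derivatives bounded by $C$. By concavity, $\hat\phi_\vartheta(w)$ is the projection of $\psi(\vartheta)$ on $[x_-,x_+]$. Therefore

$$\hat\phi_\vartheta(w)=x_-+\big\{(H-x_-)_++C|\vartheta|^2\big\}-\big\{(H-x_+)_++C|\vartheta|^2\big\},$$

with the same constant $C$ in both braces. For $C$ large, each term in braces is a maximum of two convex functions. Each is thus convex and $C'$-Lipschitz on $\Theta$, for a constant $C'$.

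Let $F(\vartheta,w)$ be either term. Extend it to $\mathbb R^2$ as $\inf_{\vartheta'\in\Theta}\{F(\vartheta',w)+C'|\vartheta-\vartheta'|\}$, which preserves both properties. For a unit vector $\mathbf u$ and $y>0$, consider

$$F_{\mathbf u,y}(w)=\frac{F(\vartheta^*+y\mathbf u,w)-F(\vartheta^*,w)}y.$$

This function is bounded by $C'$, is $C'$-Lipschitz in $\mathbf u$, and is non-decreasing in $y$ by convexity.

For fixed $\mathbf u$, cut $[-C',C']$ into intervals of length at most $\delta$, and group the values of $y$ by the interval that contains $QF_{\mathbf u,y}$. By monotone convergence, the pointwise infimum and supremum over a group form a bracket of length at most $\delta$. Taking a $\delta$-net of directions, we cover all the $F_{\mathbf u,y}$ with $C\delta^{-2}$ brackets of length $C\delta$. Each $q_\vartheta$ with $\vartheta\ne\vartheta^*$ is a difference of two such functions. ∎

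**Lemma 7.2.** *Let $L=L_2$. If the laws $\nu_w$ have densities bounded below by a common positive constant on a common interval, then Assumption 4 holds for some $K$.*

**Proof.** The function $A(v)=L_2(x'v-c')-L_2(xv-c)$ satisfies

$$A''+\mu x'A'=\mu^2x(x-x')e^{\mu(c-xv)}.$$

Let $\chi\ge0$ be a fixed non-zero smooth function, compactly supported inside the interval. With $a=\int A\,d\nu_w$, integration by parts gives

$$\int(A-a)(\chi''-\mu x'\chi')\,dv=\mu^2x(x-x')\int e^{\mu(c-xv)}\chi(v)\,dv.$$

In absolute value, the right side is at least a fixed positive multiple of $|x-x'|$. By the Cauchy–Schwarz inequality and the lower bound on the density, the left side is at most a fixed multiple of $(\operatorname{Var}_{\nu_w}A)^{1/2}$. ∎
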